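# The Price of the Subproblem: Sharp Iteration Bounds for the Successive Linear Relaxation of Lipschitz MINLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive linear relaxation method of Grübel, Krug, Schmidt, and Wollner splits boxes at a projection of the current relaxed solution. A parameter $\lambda\in(0,1/2]$ keeps this point away from the boundary of the box, and $\lambda=1/2$ is the midpoint rule. We determine how $\lambda$ affects the number of iterations as the tolerance $\varepsilon$ tends to zero. For nonlinearities with $l$ arguments, the worst case is $\Theta(\varepsilon^{-\gamma})$, where $\lambda^\gamma+(1-\lambda)^\gamma=2^{1-l}$. If the near-optimal points have dimension at most $s$, the exponent is at most an explicit number $\Gamma(s)$. The midpoint rule has $\Gamma(s)=s$. For $l\ge2$ and $\lambda<1/2$, we have $\Gamma(s)>s$, and the bound is attained up to logarithmic factors for every $s$. In particular, we give a linear program and a gas network on which the midpoint rule takes $O(\log(1/\varepsilon))$ iterations, whereas $\lambda=1/4$ takes $\Theta(\varepsilon^{-\beta})$ with $\beta\approx1.91$. A polynomial loss also occurs on every box-constrained problem with one smooth multivariate nonlinearity, nonzero objective coefficients, and a unique nondegenerate interior minimizer, for all but finitely many values of the global Lipschitz constant used. Cutting only the long sides of a box removes the loss.

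*Key words.* Mixed-integer nonlinear optimization, Lipschitz optimization, Iteration complexity, Cluster problem, Gas networks.

*2020 Mathematics Subject Classification.* 90C11, 90C26, 90C60.

## 1. Introduction

Many mixed-integer nonlinear problems (MINLPs) contain functions that are available only through evaluations. Typical sources are differential equations, simulation codes, and the lower levels of bilevel problems. If Lipschitz constants are known, such problems can still be solved globally by refining mixed-integer linear relaxations. Schmidt, Sirvent, and Wollner [13] developed this approach for univariate nonlinearities, and Grübel, Krug, Schmidt, and Wollner [6] extended it to multivariate ones.

The method of [6] alternates between a master problem and a subproblem. The subproblem projects the master solution onto the graph of a nonlinearity, and the current box is cut at this point in all $l$ directions. Every cut has to leave at least the fraction $\lambda$ on either side. For $\lambda=1/2$, the subproblem is superfluous. The iteration bound in [6, Theorem 3.7] has the exponent $l/\log_2\frac1{1-\lambda}$ in $1/\varepsilon$. It deteriorates as $\lambda$ decreases, although $\lambda=1/4$ and $\lambda=3/8$ beat the midpoint rule in the gas network experiments of that paper; see also [6, Remark 3.8]. We are not aware of a better bound for $\lambda<1/2$ or of a matching lower bound. It is therefore natural to ask whether the deterioration is real and which instances it affects.

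Our contributions are as follows. The comparisons refer to $l\ge2$ and $\lambda<1/2$.

1. The exponent of [6] can be lowered to the solution $\gamma$ of $\lambda^\gamma+(1-\lambda)^\gamma=2^{1-l}$, and no further (Theorems 3.2 and 4.3). We have $\gamma>l$.
2. We determine the largest exponent $\Gamma(s)$ among instances whose near-optimal points have dimension at most $s$ (Theorems 3.4 and 4.5). The midpoint rule has exponent at most $s$ on them. The value $\beta=\Gamma(0)$ is positive and unbounded as $\lambda\to0$. Thus, the subproblem can turn a logarithmic number of iterations into a polynomial one. This happens for linear programs (Theorem 4.4) and in the gas model of [6] (Theorem 5.2).
3. The loss is not confined to special examples. Consider a box-constrained problem with one smooth nonlinearity, nonzero objective coefficients, and a unique nondegenerate interior minimizer. The midpoint rule has exponent at most $l/2$. For all but finitely many values of the global Lipschitz constant, the method with $\lambda<1/2$ has a strictly larger one (Theorem 4.6).

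The cause is the same in all cases. Off-center cuts create thin boxes. The relaxation error of a thin box is governed by its longest side, but every further split also subdivides its short sides. Table 1 lists the exponents for the values of $\lambda$ tested in [6].

| $\lambda$ | bound of [6] | exact worst case $\gamma$ | exact worst case $\beta$ for $s=0$ |
|---|---|---|---|
| 1/8 | 10.38 | 5.19 | 4.86 |
| 1/4 | 4.82 | 2.60 | 1.91 |
| 3/8 | 2.95 | 2.10 | 0.77 |
| 1/2 | 2 | 2 | 0 |

*Table 1. Exponents of $1/\varepsilon$ for $l=2$, rounded.*

Section 2 introduces the problem class. Section 3 contains the algorithm and the upper bounds, and Section 4 contains the lower bounds. In Section 5, we turn to gas networks.

Bounds in terms of near-optimal sets are classical in Lipschitz optimization [12, 11]. For a single black-box objective, matching lower bounds are given in [1, 15]. The upper bounds in this literature use well-shaped cells, as does the analysis of the cluster problem [4, 14]. The case $\lambda=1/2$ of Theorem 3.4 is a direct adaptation of these arguments. Likewise, the remedy of cutting only long sides is standard [8, 3]. What is new here is the exact analysis of the degenerating boxes that the subproblem produces. Characteristic equations like the one for $\gamma$ appear in abstract models of branching [10], and the degeneration of repeatedly split rectangles is known from fragmentation theory [9]. Our formula for $\Gamma$ uses the multifractal formalism for self-similar measures [2].

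## 2. Problem Definition

As in [6], we study
$$
\min_x\ c^\top x\quad\text{s.t.}\quad x\in X,\qquad f_i(x_{I_i})=x_{r_i},\quad i\in[p], \tag{1}
$$
where $X$ is a bounded mixed-integer linear set. The variable bounds confine $x_{I_i}$ to a box $B_i^0\subset\mathbb R^{l_i}$ with nonempty interior. The function $f_i$ is $L_i$-Lipschitz on this box with respect to an absolute norm $\|\cdot\|$, e.g., a weighted 1-norm. We have $r_i\notin I_i$, and the sets $I_i\cup\{r_i\}$ are pairwise disjoint, which can be arranged by copying variables. A point $x\in X$ is *$\varepsilon$-feasible* if all violations $|f_i(x_{I_i})-x_{r_i}|$ are at most $\varepsilon$.

Let $z^*$ be the optimal value of (1), with $z^*=\infty$ if the problem is infeasible. We set
$$
Z_i(\eta):=\{x_{I_i}: x\text{ is $\eta$-feasible and }c^\top x\le z^*\}.
$$
We call $s_i\in[0,l_i]$ a *dimension bound* if $Z_i(\eta)$ can be covered by $O(\eta^{-s_i})$ cubes of side length $\eta$ as $\eta\to0$. The value $s_i=l_i$ is always a dimension bound.

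Most of our lower bounds concern the special case
$$
\min_{u,y}\ y-c^\top u\quad\text{s.t.}\quad y=f(u),\quad u\in B^0\subset\mathbb R^l, \tag{2}
$$
where the bounds on $y$ contain $f(B^0)$. Here we write $g(u):=f(u)-c^\top u$ and $g^*:=\min g$. Note that $Z(\eta)\subseteq\{g\le g^*+\eta\}$.

All asymptotic statements refer to $\varepsilon\to0$. The hidden constants may depend on the instance and on $\lambda$.

## 3. The Algorithm and Its Upper Bounds

### 3.1. Statement of the Algorithm

A box $B=[\underline v,\bar v]$ has side lengths $a(B):=\bar v-\underline v$, width $w(B):=\max_j a_j(B)$, and center $m(B)$. An *enclosure* of $f_i$ on $B$ is an interval $Y_i(B)\supseteq f_i(B)$ of length at most $L_i\|a(B)\|$. The method of [6] uses
$$
Y_i(B)=\Big[f_i(m(B))-\tfrac{L_i}2\|a(B)\|,\ f_i(m(B))+\tfrac{L_i}2\|a(B)\|\Big]. \tag{3}
$$
Unless (3) is required explicitly, our results hold for all enclosures. This includes Lipschitz constants that are tightened on every box, and even the exact range of $f_i$.

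**Algorithm 1** ([6]). Start with the partitions $\{B_i^0\}$, $i\in[p]$, and repeat the following steps.

1. *Master problem.* Minimize $c^\top x$ over all $x\in X$ and all boxes $B_i$ of the current partitions with $(x_{I_i},x_{r_i})\in B_i\times Y_i(B_i)$, $i\in[p]$. Stop if this problem is infeasible or if the computed solution $\hat x$ is $\varepsilon$-feasible.
2. *Subproblem and split.* For every $i$ whose violation exceeds $\varepsilon$, let $B_i=[\underline v,\bar v]$ be the selected box and compute a solution $\tilde u$ of
$$
\min_u\ \|u-\hat x_{I_i}\|_2^2+(f_i(u)-\hat x_{r_i})^2\quad\text{s.t.}\quad \underline v+\lambda a(B_i)\le u\le\bar v-\lambda a(B_i). \tag{4}
$$
Replace $B_i$ by the $2^{l_i}$ boxes obtained by cutting it at $\tilde u$ in every direction.

Let $K_\lambda(\varepsilon)$ be the number of executions of Step 2. The upper bounds hold even if $\tilde u$ is only feasible for (4). The lower bounds hold for every choice of an optimal master solution and of a local minimizer $\tilde u$.

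The boxes generated for one nonlinearity form a tree. We repeatedly use the following form of Kraft's inequality. Whenever a side is cut, give its two parts nonnegative weights that sum to at most one. The root has weight one. The weight of a child is the weight of its parent times the weights of its $l$ sides. The children together then weigh at most as much as their parent. Hence, every *antichain*, i.e., every family in which no box is a descendant of another, has total weight at most one.

### 3.2. The Exponents

For $z\in\mathbb R$, let $\tau(z)$ be the unique solution of
$$
\lambda^{\tau(z)}+(1-\lambda)^{\tau(z)}=2^{-z}.
$$
The function $\tau$ is increasing with $\tau(-1)=0$ and $\tau(0)=1$. If $z\ge0$ or $z\le-1$, then $t\mapsto t^{\tau(z)}$ is convex, and therefore
$$
2^z\big(t^{\tau(z)}+(1-t)^{\tau(z)}\big)\le1\qquad\text{for all }t\in[\lambda,1-\lambda]. \tag{5}
$$
We define
$$
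\kappa_+:=\frac1{\log_2\frac1{1-\lambda}},\qquad \kappa_-:=\frac1{\log_2\frac1\lambda},\qquad \gamma_l:=\tau(l-1),\qquad \beta_l:=(l-1)(\kappa_+-\kappa_-),
$$
and, for $s\in[0,l]$,
$$
A(\theta):=\tau((l-1)\theta)+(l-1)\tau(-\theta),\qquad \Gamma_l(s):=\inf_{\theta\ge1}\Big\{s+\frac{A(\theta)-s}{\theta}\Big\}.
$$

**Lemma 3.1.** *It holds $\kappa_-\le\tau'\le\kappa_+$. If $l=1$ or $\lambda=1/2$, then $\Gamma_l(s)=s$. Otherwise,*
$$
\Gamma_l(s)>s\ \text{ for all }s,\qquad \Gamma_l(0)=\beta_l,\qquad l<\Gamma_l(l)=\gamma_l<l\kappa_+ .
$$

The proof is a calculation, which we give in Appendix A. The number $l\kappa_+$ is the exponent of [6].

### 3.3. The Worst Case

**Theorem 3.2.** *With $E_i:=L_i\|a(B_i^0)\|/\varepsilon$, it holds $K_\lambda(\varepsilon)\le\sum_{i\in[p]}(E_i/\lambda)^{\gamma_{l_i}}$.*

*Proof.* We bound the number of split boxes for one nonlinearity and drop the index $i$. A box $B$ is split only if $L\|a(B)\|>\varepsilon$. Since the norm is absolute, this implies $a_h(B)/a_h(B^0)>1/E$ for some direction $h$.

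Fix $h$ and suppose that $N\ge1$ split boxes have this property. They are the inner nodes of a subtree with $(2^l-1)N+1$ leaves, and every leaf satisfies $a_h(B)/a_h(B^0)>\lambda/E$. Give a part of relative length $t$ the weight $2^{l-1}t^{\gamma_l}$ in direction $h$ and the weight $1/2$ in all other directions. This is allowed by (5). The weight of a box $B$ is then $(a_h(B)/a_h(B^0))^{\gamma_l}$, so that $(2^l-1)N\le(E/\lambda)^{\gamma_l}$. Summing over $h$ and using $l\le2^l-1$ proves the claim. ∎

### 3.4. An Instance-Dependent Bound

The next lemma limits how many thin boxes can gather near a small set.

**Lemma 3.3.** *There is a constant $C$, depending only on $l$, $\lambda$, and $B^0$, with the following property. Let $r<\min_j a_j(B^0)$, and let $\mathcal A$ be the family of boxes in the tree that have width in $((1-\lambda)r,r]$ and meet a given union of $N\ge1$ cubes of side length $r$. Then*
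$$
|\mathcal A|\le C\,N^{1-1/\theta}\,r^{-A(\theta)/\theta}\qquad\text{for all }\theta\ge1 .
$$

*Proof.* A split reduces the width at least by the factor $1-\lambda$, so $\mathcal A$ is an antichain. Let $B\in\mathcal A$ have depth $n$. Along the path from the root to $B$, let $n_j\le n$ be the first depth at which the side in direction $j$ has length at most $r$. Denote this side by $J_j$. Then $\lambda r<|J_j|\le r$. If $h$ is a longest direction of $B$, then $n_h=n$. The number
$$
e(B):=\sum_{j=1}^l(n-n_j)
$$
counts the cuts of sides that were already short. We apply Kraft's inequality with two choices of weights.

First, let $Q$ be one of the cubes, and let $Q_j'$ be its $j$th side extended by $r$ at both ends. If a side $J$ in direction $j$ with $|J|>r$ is cut, a part $J'$ receives the weight $|J'\cap Q_j'|/|J\cap Q_j'|$, with $0/0:=0$. If $|J|\le r$, both parts receive the weight $1/2$. For a box $B\in\mathcal A$ that meets $Q$, we have $J_j\subseteq Q_j'$. The weights in direction $j$ thus multiply to at least $(\lambda/3)\,2^{-(n-n_j)}$. Summing over the cubes gives
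$$
\sum_{B\in\mathcal A}2^{-e(B)}\le(3/\lambda)^lN. \tag{6}
$$

Second, fix $h$ and put $\tau_+:=\tau((l-1)\theta)\ge1$ and $\tau_-:=\tau(-\theta)\le0$. In direction $h$, a part of relative length $t$ receives the weight $2^{(l-1)\theta}t^{\tau_+}$. In any other direction, it receives $2^{-\theta}t^{\tau_-}$ if the side being cut is longer than $r$, and $1/2$ otherwise. This is allowed by (5). A box $B\in\mathcal A$ with $n_h=n$ has the weight
$$
2^{(l-1)\theta n}\Big(\frac{|J_h|}{a_h(B^0)}\Big)^{\tau_+}\prod_{j\ne h}2^{-\theta n_j-(n-n_j)}\Big(\frac{|J_j|}{a_j(B^0)}\Big)^{\tau_-}\ \ge\ 2^{(\theta-1)e(B)}\,C_1^{-\theta}\,r^{A(\theta)} .
$$
The constant $C_1$ can be chosen independently of $\theta$ because $|\tau(z)|\le1+\kappa_+|z|$. Summing over $h$ yields
$$
\sum_{B\in\mathcal A}2^{(\theta-1)e(B)}\le l\,C_1^{\theta}\,r^{-A(\theta)}. \tag{7}
$$
Finally, Hölder's inequality gives
$$
|\mathcal A|\le\Big(\sum_{B\in\mathcal A}2^{-e(B)}\Big)^{1-1/\theta}\Big(\sum_{B\in\mathcal A}2^{(\theta-1)e(B)}\Big)^{1/\theta},
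$$
and the claim follows from (6) and (7). ∎

**Theorem 3.4.** *If $s_1,\dots,s_p$ are dimension bounds for Problem (1), then*
$$
K_\lambda(\varepsilon)=O\Big(\log(1/\varepsilon)+\sum_{i\in[p]}\varepsilon^{-\Gamma_{l_i}(s_i)}\Big).
$$

*Proof.* Let $\Lambda:=\max_iL_i\|\mathbf 1\|$, so that every enclosure on $B$ has length at most $\Lambda w(B)$. Assign each iteration to an index $i$ with the largest violation and to the box $B$ that is split for this index. Different iterations are assigned to different pairs $(i,B)$. The largest violation lies in $(\varepsilon,\Lambda w(B)]$, and $c^\top\hat x\le z^*$ because the master problem is a relaxation. Hence, $w(B)>\varepsilon/\Lambda$, and $B$ meets $Z_i(\Lambda w(B))$.

Fix $i$ and a small constant $r_0\le1$. Boxes of width larger than $r_0$ have bounded depth, so there are $O(1)$ of them. Group the other assigned boxes by the width classes $((1-\lambda)r,r]$ with $r=(1-\lambda)^kr_0$, $k\ge0$. The boxes of one class meet $Z_i(\Lambda r)$, which is covered by $O(r^{-s_i})$ cubes of side length $r$. By Lemma 3.3 and the definition of $\Gamma$, the class contains $O(r^{-\Gamma_{l_i}(s_i)})$ assigned boxes. It remains to sum over the classes with $r>\varepsilon/\Lambda$. ∎

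### 3.5. Cutting Only Long Sides

The subproblem can be kept without any increase of the exponents.

**Proposition 3.5.** *Suppose that Step 2 cuts a box $B$ only in the directions $j$ with $a_j(B)\ge w(B)/2$. Then Theorem 3.4 holds with $s_i$ in place of $\Gamma_{l_i}(s_i)$ for every $\lambda\in(0,1/2]$.*

*Proof.* The width still shrinks at least by the factor $1-\lambda$ in each split. Let $\rho:=\min\{\lambda/2,\ \min_ja_j(B^0)/w(B^0)\}$. By induction, all sides of every box $B$ have length at least $\rho w(B)$. The boxes of one width class therefore have disjoint interiors and volume at least $(\rho(1-\lambda)r)^l$. Only $O(1)$ of them can meet a cube of side length $r$. We use this fact instead of Lemma 3.3 in the previous proof. ∎

## 4. Lower Bounds

### 4.1. Which Boxes Are Split, and Where

We say that $f$ has *slope at least $\mu$ in direction $j$* on $B$ if $f(u+\delta e_j)-f(u)\ge\mu\delta$ whenever $\delta\ge0$ and both points lie in $B$. For Problem (2), we define
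$$
\operatorname{lb}(B):=\min_{u\in B}f(u)-\max_{u\in B}c^\top u .
$$
This value can only decrease if $B$ is enlarged.

**Lemma 4.1.** *Consider Problem (2).*

*(a) Every generated box with $\operatorname{lb}(B)<g^*-\varepsilon$ is split before the algorithm stops.*

*(b) If $f$ has slope at least $\mu>0$ in direction $j$ on $B$ and $c_j\ge\mu$, then $\operatorname{lb}(B)\le\min_Bg-\mu a_j(B)$.*

*Proof.* The last master solution is $\varepsilon$-feasible, so its value is at least $g^*-\varepsilon$. Every box $B$ of the last partition provides a master-feasible point of value $\operatorname{lb}(B)$. This shows (a). For (b), take a minimizer $u$ of $g$ on $B$. Move $u_j$ to its lower bound in $f(u)$ and to its upper bound in $c^\top u$. ∎

In Problem (2), a master solution $(\hat u,\hat y)$ with selected box $B$ satisfies $\hat y\le\min_Bf$. For steep functions, this alone determines the cut. Let
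$$
\mu_\lambda:=\sqrt{(1-\lambda)/\lambda}\ \ge1 .
$$

**Lemma 4.2.** *Let $\hat u\in B=[\underline v,\bar v]$ and $\hat y\le\min_Bf$. If $f$ has slope at least $\mu_\lambda$ in direction $j$ on $B$, then every local minimizer of (4) satisfies $\tilde u_j=\underline v_j+\lambda a_j(B)$.*

*Proof.* Write $\mu=\mu_\lambda$ and suppose that $\tilde u_j=\underline v_j+ta_j$ with $t>\lambda$. Then $R:=f(\tilde u)-\hat y\ge\mu ta_j$ and $\hat u_j-\tilde u_j\le(1-t)a_j$. For small $\delta>0$, the point $\tilde u-\delta e_j$ is feasible, and $0\le f(\tilde u-\delta e_j)-\hat y\le R-\mu\delta$. Moving to this point changes the objective of (4) by at most
$$
2\delta a_j\big(1-t-\mu^2t\big)+(1+\mu^2)\delta^2 .
$$
This is negative for small $\delta$ because $\mu^2t>1-\lambda>1-t$. ∎

### 4.2. The Worst Case

**Theorem 4.3.** *For all $\lambda\in(0,1/2]$, $p$, and $l_1,\dots,l_p$, there is an instance of (1) with linear functions $f_i$ and their smallest Lipschitz constants such that, for all $\varepsilon>0$,*
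$$
K_\lambda(\varepsilon)\ge\sum_{i\in[p]}\frac{(E_i/l_i)^{\gamma_{l_i}}-1}{2^{l_i}-1}.
$$

*Proof.* Let $\mu=\mu_\lambda$ and $f_i(u^i)=\mu\mathbf 1^\top u^i$ on $[0,1]^{l_i}$. We use the 1-norm and $L_i=\mu$, so that $E_i=\mu l_i/\varepsilon$ and every enclosure is the exact range. Consider
$$
\min\ \sum_i\big(y_i-\mu\mathbf 1^\top u^i\big)\quad\text{s.t.}\quad y_i=f_i(u^i),\quad u^i\le b_i\mathbf 1,\quad 0\le y_i\le\mu l_ib_i,\quad \sum_ib_i=1,\quad b\in\{0,1\}^p .
$$
If $b_i=0$, the $i$th nonlinear constraint holds exactly. If $b_i=1$ and $B=[\underline v,\bar v]$ is selected, the best point is $(u^i,y_i)=(\bar v,f_i(\underline v))$. Its objective value is $-\mu\|a(B)\|_1$, and its violation is $\mu\|a(B)\|_1$. Hence, every iteration splits exactly one box, and at termination all current boxes satisfy $a_1(B)\le\varepsilon/\mu$.

By Lemma 4.2, all cuts are at relative position $\lambda$. The sum of $a_1(B)^{\gamma_{l_i}}$ over the $i$th partition thus remains equal to one. The final partition therefore has at least $(\mu/\varepsilon)^{\gamma_{l_i}}$ boxes. Each split adds $2^{l_i}-1$ boxes, which gives the claim. ∎

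For the rest of this section, let $l\ge2$ and $\lambda<1/2$.

### 4.3. Solutions at a Vertex

**Theorem 4.4.** *In Problem (2), let the unique minimizer $u^*$ of $g$ be a vertex of $B^0$. Suppose that $f$ is continuously differentiable near $u^*$ with $\partial_jf(u^*)>\mu_\lambda$ and $\partial_jg(u^*)\ne0$ for all $j$. If exactly $k\le l-1$ coordinates of $u^*$ are at their lower bounds, then*
$$
K_{1/2}(\varepsilon)=O(\log(1/\varepsilon))\qquad\text{and}\qquad K_\lambda(\varepsilon)=\Omega\big(\varepsilon^{-k(\kappa_+-\kappa_-)}\big).
$$
*For $k=l-1$, it holds $K_\lambda(\varepsilon)=\Theta(\varepsilon^{-\beta_l})$.*

*Proof.* By the assumptions and compactness, $g-g^*$ is bounded from below by a positive multiple of the distance to $u^*$. Thus, $s=0$ is a dimension bound, and both upper bounds follow from Theorem 3.4 and Lemma 3.1.

Let $U$ be the set of points of $B^0$ within $\infty$-distance $\rho$ of $u^*$. We choose $\rho>0$ so small that all slopes of $f$ on $U$ are at least $\mu_\lambda$. Let $u_h^*$ be at its upper bound. Then $\partial_hg(u^*)<0$, so $c_h>\mu_\lambda$. For every generated box $B\ni u^*$, Lemma 4.1(b) gives
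$$
\operatorname{lb}(B)\le\operatorname{lb}(B\cap U)\le g^*-\mu_\lambda\min\{\rho,a_h(B)\}.
$$
Fix a depth $n_0$ at which all widths are at most $\rho$. For small $\varepsilon$, the algorithm thus generates a box $B'\subseteq U$ of depth $n_0$ that contains $u^*$. Its sides are bounded from below independently of $\varepsilon$. By Lemma 4.2, all cuts in $B'$ and its descendants are at relative position $\lambda$.

For $n'\le n$, consider the following potential descendants $B$ of $B'$ after $n$ generations. In the $l-k$ directions in which $u^*$ is at its upper bound, we always take the upper part. In the other $k$ directions, we take the lower part $n'$ times and then arbitrary parts. There are $2^{k(n-n')}$ such boxes. With constants $C_1,C_2>0$, Lemma 4.1(b) and the Lipschitz continuity of $g$ show that each of them satisfies
$$
\operatorname{lb}(B)\le g^*+C_1\lambda^{n'}-C_2(1-\lambda)^n .
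$$
Take the largest $n$ with $C_2(1-\lambda)^n>2\varepsilon$ and the smallest $n'$ with $C_1\lambda^{n'}\le\varepsilon$. Then $2^n=\Theta(\varepsilon^{-\kappa_+})$ and $2^{n'}=\Theta(\varepsilon^{-\kappa_-})$, so $n'\le n$ for small $\varepsilon$. These boxes and all their ancestors satisfy $\operatorname{lb}<g^*-\varepsilon$. By Lemma 4.1(a) and induction on the depth, they are generated and split. ∎

As an example, consider the linear program
$$
\min\ y-u_1-3u_2\quad\text{s.t.}\quad y=2u_1+2u_2,\quad u\in[0,1]^2,\quad y\in[0,4],
$$
with the equation treated as a black box. Its solution is $u^*=(0,1)$, and $2>\mu_{1/4}=\sqrt3$. Hence, $K_{1/4}(\varepsilon)=\Theta(\varepsilon^{-\beta_2})$ with $\beta_2\approx1.91$, whereas $K_{1/2}(\varepsilon)=O(\log(1/\varepsilon))$.

### 4.4. Sharpness for Every Dimension Bound

**Theorem 4.5.** *For every $s\in[0,l]$, there is an instance of (2) with dimension bound $s$ such that*
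$$
K_\lambda(\varepsilon)=\Omega\Big(\varepsilon^{-\Gamma_l(s)}\big/\log^{3l/2}(1/\varepsilon)\Big).
$$

The instance uses $f(u)=(\mu_\lambda+1)\mathbf 1^\top u+\operatorname{dist}_\infty(u,S)$ for a product $S$ of Cantor-type sets. Intervals shrink slowly near the first factor of $S$ and quickly near the other ones. The details are in Appendix B.

### 4.5. Smooth Interior Solutions

We now bound the number of iterations on every instance of a broad class. For $J\subseteq[l]$, let $c_J$ be the vector obtained from $c$ by setting the entries outside $J$ to zero.

**Theorem 4.6.** *In Problem (2), let $g$ have a global minimizer $u^*$ in the interior of $B^0$. Suppose that $f$ is twice continuously differentiable near $u^*$ and that $c_j\ne0$ for all $j$.*

*(a) If the enclosures (3) are used and $L\|c_J\|\ne1$ for all nonempty $J\subseteq[l]$, then $K_\lambda(\varepsilon)=\Omega(\varepsilon^{-l/2-\delta})$ for some $\delta>0$.*

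*(b) If $|c_j|>\mu_\lambda$ for all $j$, then $K_\lambda(\varepsilon)=\Omega(\varepsilon^{-\gamma_l/2})$.*

*(c) If $u^*$ is the only global minimizer and $\nabla^2f(u^*)$ is positive definite, then $K_{1/2}(\varepsilon)=O(\varepsilon^{-l/2})$.*

The condition in (a) excludes at most $2^l-1$ values of $L$. After reflecting coordinates, we may assume that $\nabla f(u^*)=c>0$. We set $\phi(B):=\max_ja_j(B)/c_j$ and call a direction *dominant* if it attains this maximum. The *upper child* of a box is the one that contains $\bar v$. The next lemma says that the subproblem cannot keep cutting dominant directions near their centers.

**Lemma 4.7.** *In the setting of Theorem 4.6(a), there is a $k\in\mathbb N$ such that the following holds in every run. Let $B^{(0)},\dots,B^{(k-1)}$ be split boxes, each the upper child of the previous one, and let all points of $B^{(0)}$ be within distance $1/k$ of $u^*$. Then a dominant direction of one of these boxes is cut at a relative position $t$ with $|t-1/2|\ge1/k$.*

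*Proof.* We have $\min f<f(u^*)$, so the lower bound on $y$ is inactive on small boxes near $u^*$. For such a box, the master solution is $\hat u=\bar v$ and $\hat y=f(m)-L\|a\|/2$. Let $R:=f(\tilde u)-\hat y\in[0,L\|a\|]$. The first-order conditions of (4) read
$$
\bar v_j-\tilde u_j=\operatorname{med}\{\lambda a_j,\ R\,\partial_jf(\tilde u),\ (1-\lambda)a_j\},
$$
where $\operatorname{med}$ denotes the median. We normalize by setting
$$
\xi_j:=\frac{a_j}{c_j\phi},\qquad \omega_j:=\frac{\bar v_j-\tilde u_j}{c_j\phi},\qquad \varrho:=\frac R\phi .
$$
These quantities are bounded. The vector $\xi$ of the upper child is $\omega/\max_j\omega_j$.

Suppose that the lemma fails for every $k$. By a diagonal argument, we find a sequence of counterexamples along which the triple $(\xi,\omega,\varrho)$ of $B^{(n)}$ converges for every fixed $n$. Since $\nabla f\to c$ on these boxes, each limit satisfies
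$$
\omega_j=\operatorname{med}\{\lambda\xi_j,\ \varrho,\ (1-\lambda)\xi_j\},\qquad
\varrho=\sum_jc_j^2\Big(\frac{\xi_j}2-\omega_j\Big)+\frac L2\big\|(c_j\xi_j)_j\big\|. \tag{8}
$$
The second equation follows from the mean value theorem applied to $f(\tilde u)-f(m)$.

Each limit has a direction $h$ with $\xi_h=1$ and $\omega_h=1/2$. As $\lambda<1/2$, the first equation in (8) forces $\varrho=1/2$. Thus, $\omega_j=\min\{1/2,(1-\lambda)\xi_j\}$, and the limits obey
$$
\xi_j^{(n+1)}=\min\{1,\ 2(1-\lambda)\xi_j^{(n)}\}.
$$
Since $2(1-\lambda)>1$, the vector $\xi^{(n)}$ eventually equals the indicator vector of a nonempty set $J$. Then $\omega=\xi/2$, and the second equation in (8) becomes $L\|c_J\|=1$. This is a contradiction. ∎

*Proof of Theorem 4.6.* In (c), the set $Z(\eta)$ lies in a ball of radius $O(\sqrt\eta)$. Hence, $l/2$ is a dimension bound and Theorem 3.4 applies.

For (a) and (b), let $U$ be a small cube centered at $u^*$. We claim that there are $k$ and $\nu$, with $\nu>l$ in (a) and $\nu=\gamma_l$ in (b), such that
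$$
\sum_{B'}\phi(B')^\nu\ge\phi(B)^\nu \tag{9}
$$
for every generated box $B\subseteq U$ whose $2^{lk}$ descendants $B'$ after $k$ generations are all generated.

If a dominant direction of $B$ is cut at relative position $t$, then the sum of $\phi^\nu$ over the children is at least
$$
2^{l-1}\big(t^\nu+(1-t)^\nu\big)\,\phi(B)^\nu .
$$
In (b), Lemma 4.2 gives $t=\lambda$, which proves (9) with $k=1$. In (a), first take $\nu=l$ and the number $k$ from Lemma 4.7. The factor above is always at least one. For $|t-1/2|\ge1/k$, it is at least $1+\zeta$ with a constant $\zeta>0$. Within $k$ generations, all descendants satisfy $\phi\ge\lambda^k\phi(B)$. Lemma 4.7 thus yields
$$
\sum_{B'}\phi(B')^l\ge(1+\zeta\lambda^{kl})\,\phi(B)^l .
$$
Now (9) holds for every $\nu>l$ with $(1+\zeta\lambda^{kl})\lambda^{k(\nu-l)}\ge1$, and such a $\nu$ exists.

Choose $\mu>0$ such that $c_j\ge\mu$ and $\partial_jf\ge\mu$ on $U$ for all $j$. For small $\varepsilon$, Lemma 4.1 and $\operatorname{lb}(B)\le\operatorname{lb}(B\cap U)$ show that every generated box $B\ni u^*$ with $w(B)>\sqrt\varepsilon$ is split. Hence, there is a generated box $B_*\ni u^*$ with $\lambda\sqrt\varepsilon<w(B_*)\le\sqrt\varepsilon$, and $B_*\subseteq U$. Since $\nabla g(u^*)=0$, we have $g\le g^*+C_1\varepsilon$ on $B_*$. By Lemma 4.1, every generated box $B\subseteq B_*$ of width larger than $C_2\varepsilon$ is split, where $C_2:=(C_1+1)/\mu$.

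Starting with $B_*$, repeatedly replace a box of width larger than $\lambda^{-k}C_2\varepsilon$ by its descendants after $k$ generations. All of them are generated. We end with boxes that satisfy $\phi=O(\varepsilon)$. By (9), their values $\phi^\nu$ sum to at least $\phi(B_*)^\nu=\Omega(\varepsilon^{\nu/2})$. There are thus $\Omega(\varepsilon^{-\nu/2})$ of them. Since the tree has $1+2^lK_\lambda(\varepsilon)$ nodes, the claim follows. ∎

**Remark 4.8.** For Problem (2) with an overestimated Lipschitz constant, no splitting rule avoids the cost of covering the near-optimal set. Let $f$ be $L'$-Lipschitz with $L'<L$, use (3), and let the bounds on $y$ contain all enclosures. If $B$ is a final box and $u\in B$, then the last master problem has a feasible point of value at most $g(u)-(L-L')\|a(B)\|/2$. This value is at least $g^*-\varepsilon$. Hence, $\{g\le g^*+\varepsilon\}$ is covered by final boxes of width $O(\varepsilon)$. In this setting, the exponent in Proposition 3.5 cannot be lowered if that set requires $\Omega(\varepsilon^{-s})$ cubes of side length $\varepsilon$.

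## 5. Application to Gas Network Optimization

We now show that the exponent $\beta_2$ is attained in the stationary gas model of [6, Section 5]. Its objective is the sum of the pressure increases in all compressor stations. A control valve can lower the pressure by a variable amount.

Consider a pipe with inlet pressure $p_1$ and mass flow $q>0$. The mass flux $\chi$ is proportional to $q$. The outlet pressure $p_2=P(p_1,q)$ is defined by
$$
F(p_1)-F(p_2)=\zeta\chi^2,\qquad F(p):=\frac p\alpha+\Big(\chi^2R_{\rm s}T-\frac1{\alpha^2}\Big)\ln(1+\alpha p)-\chi^2R_{\rm s}T\ln p ;
$$
see [7, 6]. Here $\alpha<0$ and $R_{\rm s}T>0$ describe the gas, and $\zeta>0$ is proportional to the length of the pipe. All pressures lie in the admissible range $(\chi\sqrt{R_{\rm s}T},\,1/|\alpha|)$.

**Lemma 5.1.** *It holds $\partial P/\partial p_1\ge p_1/p_2$ and $-\partial P/\partial q\ge2(p_1-p_2)/q$.*

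*Proof.* The function
$$
\frac{F'(p)}p=\frac{1-\chi^2R_{\rm s}T/p^2}{1+\alpha p}
$$
is positive and increasing. Thus, $F$ is increasing and convex, and $p_2<p_1$. Implicit differentiation gives $\partial P/\partial p_1=F'(p_1)/F'(p_2)\ge p_1/p_2$ and
$$
-F'(p_2)\frac{\partial p_2}{\partial\chi}=2\zeta\chi+2\chi R_{\rm s}T\ln\frac{(1+\alpha p_2)\,p_1}{(1+\alpha p_1)\,p_2}\ \ge\ \frac{2(F(p_1)-F(p_2))}\chi\ \ge\ \frac{2F'(p_2)(p_1-p_2)}\chi .\qquad∎
$$

**Theorem 5.2.** *Let $\lambda<1/2$. Let $p_1^*$, $p_2^*$, and $q^*>0$ be admissible data that satisfy, in the units of the model,*
$$
p_1^*/p_2^*>\mu_\lambda\qquad\text{and}\qquad 2(p_1^*-p_2^*)/q^*>\mu_\lambda .
$$
*Then there is a gas network with a single pipe whose optimal state is $(p_1^*,p_2^*,q^*)$ and for which*
$$
K_{1/2}(\varepsilon)=O(\log(1/\varepsilon))\qquad\text{and}\qquad K_\lambda(\varepsilon)=\Theta(\varepsilon^{-\beta_2}).
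$$

*Proof.* Choose the length of the pipe so that $P(p_1^*,q^*)=p_2^*$. Impose the bounds $q\in[q^*,\bar q]$ and $p_1\in[p_1^*,\bar p_1]$. We take this box so small that $P$ is defined and at most $p_1^*$ on it. The bounds on $p_2$ are the extreme values of $P$ on the box. Let $n$ be an integer larger than the maximum of $\partial P/\partial p_1$ on the box.

The network has $n$ entries with fixed pressure $p_1^*$ and total supply $\bar q$. Each is joined to the inlet of the pipe by a compressor station. A control valve runs parallel to the pipe and carries the flow $\bar q-q$. Another compressor station joins the outlet to the only exit, whose pressure is fixed at the upper bound of $p_2$. All other bounds are chosen so that they are redundant.

The variables $(q,p_1,p_2)$ determine all other ones, and the objective is $np_1-p_2$ up to a constant. This is Problem (2) with
$$
u=(q,-p_1),\qquad y=-p_2,\qquad f(u)=-P(-u_2,u_1),\qquad c=(0,n).
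$$
On the whole box, we have $\partial_1g>0$ and $\partial_2g<0$. The unique minimizer is therefore the vertex $(q^*,-p_1^*)$, at which exactly one coordinate is at its lower bound. By Lemma 5.1, both partial derivatives of $f$ exceed $\mu_\lambda$ there. Theorem 4.4 completes the proof. ∎

The computations in [6] use bar and kg/s. In these units, the data $p_1^*=70$, $p_2^*=40$, and $q^*=30$ satisfy both inequalities for all $\lambda\in[1/4,1/2)$. Since the theorem holds for all enclosures, recomputing the weighted norms on each box, as done in [6], does not change the conclusion.

## 6. Conclusion

We determined the exact worst-case exponent of the successive linear relaxation method, both overall and for each dimension bound. For multivariate nonlinearities, every $\lambda<1/2$ increases these exponents. On linear programs and gas networks, the subproblem can raise the number of iterations from logarithmic to polynomial. Our results are asymptotic and thus do not conflict with the gains observed in [6] at a tolerance of 0.1 bar. They suggest keeping the subproblem but cutting only the long sides of a box.

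Three questions remain open. First, Theorems 3.4 and 4.5 differ by a logarithmic factor. Second, the number $\delta$ in Theorem 4.6(a) comes from a compactness argument and is not explicit. Third, we do not know whether that theorem extends to solutions at which general linear constraints or several coupled nonlinearities are active.

## Appendix A. Proof of Lemma 3.1

Define
$$
\pi(z):=2^z\lambda^{\tau(z)},\qquad \psi(z):=\frac{\pi(z)}{\kappa_-}+\frac{1-\pi(z)}{\kappa_+}.
$$
Then $1-\pi(z)=2^z(1-\lambda)^{\tau(z)}$, and implicit differentiation gives $\tau'=1/\psi\in[\kappa_-,\kappa_+]$. If $l=1$, then $A\equiv1$. If $\lambda=1/2$, then $\tau(z)=1+z$ and $A\equiv l$. In both cases, $\Gamma_l(s)=s$.

Now let $l\ge2$ and $\lambda<1/2$. Since $\pi/(1-\pi)=(\lambda/(1-\lambda))^{\tau}$, the function $\pi$ decreases strictly from 1 to 0. Hence, $\tau'$ increases strictly from $\kappa_-$ to $\kappa_+$. The binary entropy of $\pi(z)$ is $H(\pi(z))=\tau(z)\psi(z)-z$, so
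$$
D(z):=\frac{H(\pi(z))}{\psi(z)}=\tau(z)-z\tau'(z). \tag{10}
$$
We have $0<D\le1$ by Gibbs' inequality, and $D(z)\to0$ as $|z|\to\infty$. It follows that $A$ is convex and that
$$
A'(\theta)=(l-1)\big(\tau'((l-1)\theta)-\tau'(-\theta)\big)
$$
is positive and tends to $\beta_l$. Moreover,
$$
\sigma(\theta):=A(\theta)-\theta A'(\theta)=D((l-1)\theta)+(l-1)D(-\theta)
$$
decreases continuously on $[1,\infty)$ from $\sigma(1)\le l$ to $0$.

The function minimized in the definition of $\Gamma_l(s)$ has the derivative $(s-\sigma(\theta))/\theta^2$. Therefore,
$$
\Gamma_l(s)=\begin{cases}\beta_l,&s=0,\\ s+A'(\theta),&s=\sigma(\theta)\text{ for some }\theta\ge1,\\ A(1)=\gamma_l,&\sigma(1)\le s\le l.\end{cases} \tag{11}
$$
Finally, $\lambda^l+(1-\lambda)^l>2^{1-l}$ by strict convexity, and $\lambda^{l\kappa_+}+(1-\lambda)^{l\kappa_+}<2(1-\lambda)^{l\kappa_+}=2^{1-l}$. This gives $l<\gamma_l<l\kappa_+$. Together with (11), it also gives $\Gamma_l(s)>s$. ∎

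## Appendix B. Proof of Theorem 4.5

For $s=0$, apply Theorem 4.4 on $[0,1]^l$ with $f(u)=(\mu_\lambda+1)\mathbf 1^\top u$ and $c=(\mu_\lambda+2)e_l$. By (11), the instance for $s=\sigma(1)$ also serves for all larger $s$. We can thus assume that $s=\sigma(\theta)$ with $\theta\ge1$. Let $\pi_\pm$, $\psi_\pm$, and $D_\pm$ be the values of the functions from Appendix A at $z_+:=(l-1)\theta$ and $z_-:=-\theta$. Note that $\psi_+<\psi_-$.

**The sets.** Cut $[0,1]$ repeatedly at relative position $\lambda$. We encode an interval of level $n$ by a word in $\{0,1\}^n$, where 1 stands for the shorter part. We call an interval *$+$regular* if each prefix of its word, of length $k$ say, has at most $\pi_+k$ ones. We call it *$-$regular* if each such prefix has at least $\pi_-k$ ones. At level $n$, we then have
$$
|J|\ge2^{-\psi_+n}\ \text{ for $+$regular }J,\qquad |J|\le2^{-\psi_-n}\ \text{ for $-$regular }J. \tag{12}
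$$
Let $S_\pm$ be the set of points that lie in a $\pm$regular interval at every level. Every $\pm$regular interval has a $\pm$regular child and thus meets the compact set $S_\pm$.

**Covering numbers.** Give the letters 1 and 0 the weights $\pi_\pm$ and $1-\pi_\pm$. An interval $J$ of level $n$ then has the weight $2^{z_\pm n}|J|^{\tau(z_\pm)}$. If $J$ is $\pm$regular, this is at least $|J|^{D_\pm}$ by (10), (12), and $z_+>0>z_-$. For $\eta<1$, the maximal $\pm$regular intervals of length at most $\eta$ cover $S_\pm$. They form an antichain and are longer than $\lambda\eta$. Hence, there are at most $(\lambda\eta)^{-D_\pm}$ of them.

**The number of regular intervals.** We use the cycle lemma [5]. Take a word $x$ of length $n$ with $N=\lfloor\pi_+n\rfloor$ ones, and shift it cyclically so that it starts after a maximum of the partial sums of $x_k-N/n$. All partial sums of the shifted word are nonpositive, so it is $+$regular. With $N=\lceil\pi_-n\rceil$ and a minimum, we obtain a $-$regular word. By Stirling's formula, the number of $\pm$regular intervals of level $n$ is therefore at least
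$$
\frac1n\binom nN=\Omega\big(n^{-3/2}\,2^{nH(\pi_\pm)}\big). \tag{13}
$$

**The instance.** Let $B^0=[0,1]^l$, $S:=S_+\times S_-^{\,l-1}$, and
$$
c:=(\mu_\lambda+1)\mathbf 1,\qquad f(u):=c^\top u+\operatorname{dist}_\infty(u,S).
$$
Then $g=\operatorname{dist}_\infty(\cdot,S)$ and $g^*=0$. The covering estimate shows that $D_++(l-1)D_-=s$ is a dimension bound. All slopes of $f$ are at least $\mu_\lambda$. By Lemma 4.2, every generated box of depth $n$ is a product of intervals of level $n$.

Let $n$ be the largest integer with $r:=2^{-\psi_+n}>2\varepsilon$, and let $n':=\lceil(\psi_+n+1)/\psi_-\rceil$. For small $\varepsilon$, we have $n'\le n$. Consider all products $B$ of intervals of level $n$ whose first factor is $+$regular and whose other factors each lie in a $-$regular interval of level $n'$. By (12), we have $a_1(B)\ge r$ and $\min_Bg\le2^{-\psi_-n'}\le r/2$. Lemma 4.1(b) gives
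$$
\operatorname{lb}(B)\le r/2-\mu_\lambda r<-\varepsilon .
$$
The same holds for all ancestors of $B$. Hence, $B$ is generated and split by Lemma 4.1(a).

By (13), the number of these boxes is
$$
\Omega\Big(n^{-3l/2}\,2^{nH(\pi_+)}\big(2^{n'H(\pi_-)}\,2^{n-n'}\big)^{l-1}\Big).
$$
We have $n=\Theta(\log(1/\varepsilon))$, $2^n=\Theta(\varepsilon^{-1/\psi_+})$, and $2^{n'}=\Theta(\varepsilon^{-1/\psi_-})$. The exponent of $1/\varepsilon$ is thus
$$
D_++(l-1)D_-+(l-1)\Big(\frac1{\psi_+}-\frac1{\psi_-}\Big)=s+A'(\theta),
$$
which equals $\Gamma_l(s)$ by (11). ∎
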